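\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Data-Independent Noise for Linear and Range Queries Under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many private mechanisms measure linear functions of the database, add noise that does not depend on the data, and post-process the result. We determine how accurate this can be when the noisy measurement is itself private and error is the root mean squared error of the worst query. For every workload and every bound $N$ on the number of records, arbitrary noise with arbitrary post-processing beats the best Gaussian matrix mechanism by a factor of at most $\sqrt e$ under $\rho$-zero-concentrated privacy, $\rho\le1/2$. Under $(\epsilon,\delta)$-privacy with $\epsilon\le1$ and $0<\delta\le1/(4N^2)$, an approximate factorization norm gives the optimal error within $O(\sqrt{\log(1/\delta)})$. As a consequence, private partitioning beats every such mechanism on rectangle queries over small databases.

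We then allow any number of adaptively chosen Laplace or Gaussian measurements within a constant privacy budget. On $N$ i.i.d.\ records from a domain of size $n$, these can be simulated, not necessarily efficiently, by a statistical query algorithm of complexity $N^{O(\log N)}\,\mathrm{polylog}(n)$. For almost every workload of $n$ counting queries their error is at least $N/10$ whenever $N\le n^{1/11}$, although $O(\log^2 n)$ records let an unrestricted private mechanism reach error $N/100$.
\end{abstract}

\section{Introduction}

A basic task in differential privacy is to answer a given set of linear queries, the \emph{workload}, with as little error as possible. Li, Hay, Miklau and Wang \cite{dawa} sort the mechanisms for this task by whether their noise depends on the input. Their DAWA algorithm has a stage of each kind. It first chooses a partition of the domain by minimizing a noisy, nonlinear cost. It then runs a matrix mechanism \cite{matrix} on the buckets. In experiments, this design wins by a wide margin on small or simple databases \cite{dawa,dpbench}.

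Experiments cannot tell us whether the first stage is \emph{necessary}. The noise of a data-independent mechanism is fixed, but its error need not be, because post-processing can exploit non-negativity, sparsity or a known bound on the database size. This can be remarkably effective. For squared error averaged over the workload, Gaussian noise followed by a projection is within polylogarithmic factors of the best private mechanism, for every workload and database size \cite{ntz,nik15}. One could also try other noise distributions, or measure in many rounds and let early answers guide later measurements. If some combination of these ideas always sufficed, a private system would need only one primitive: a noisy sum.

We show that, when every query must be accurate, neither arbitrary noise in one round nor Laplace or Gaussian noise in any number of rounds suffices. For one round we also determine what can be achieved, for every workload.

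\paragraph{Contributions}
First, we characterize data-independent mechanisms (Theorem~\ref{thm:main}). The strategy matrix, the noise law and the post-processing are all unrestricted; we ask only that the noisy measurement be private. On databases of at most $N$ records, the root mean squared error of the worst query is governed by
\begin{equation}\label{eq:gamma}
\Gamma_\epsilon(W,N)=\min_A\Big\{\frac{\gamma_2(A)}{\epsilon}+N\,\|W-A\|_{\max}\Big\},
\end{equation}
where $\gamma_2$ is the factorization norm. For $\epsilon\le1$ and $\delta\le1/(4N^2)$, the error is at least $\Gamma_\epsilon/7$, and a Gaussian matrix mechanism achieves $O(\sqrt{\log(1/\delta)})\,\Gamma_\epsilon$. Under $\rho$-zero-concentrated privacy with $\rho\le1/2$, the Gaussian matrix mechanism is optimal in this class within a factor $\sqrt e<1.65$.

Second, we apply the characterization to range queries (Theorem~\ref{thm:range}). For boxes in a grid of side $s$ and fixed dimension $d$, every data-independent mechanism has error $\Omega(\min\{N,\log^d s/\epsilon\})$. Private partitioning has error $O((\log s+\log^{3d/2}2N)/\epsilon)$, even under pure privacy. For halfplanes the lower bound is $\Omega(\min\{N,s^{1/8}/\epsilon\})$, so the number of records needed is exponentially larger than for data-dependent mechanisms.

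Third, we treat adaptively chosen Laplace or Gaussian measurements, with a constant total budget and no limit on the number of rounds. On i.i.d.\ records they can be simulated by statistical queries, and hence under local privacy, at quasi-polynomial cost in the number of records (Theorem~\ref{thm:sq}). For random counting workloads they need exponentially more records than unrestricted mechanisms (Theorem~\ref{thm:hard}). So repeating DAWA's second stage cannot, in general, replace a nonlinear step such as its first.

\subsection*{Proof Overview}

\paragraph{Step 1: One more record is a shift of the noise}
Adding a record in cell $i$ translates the measurement. The resulting change in an expected answer is an inner product of two functions of the noise. One is the error on the query, and the other is a likelihood ratio for cell $i$. Since the noise is data-independent, the second function is the same at every database.

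\paragraph{Step 2: Averaging away the post-processing}
That inner product differs from the workload entry by an increment of the bias. For each query we find a distribution over databases under which all these increments are small at once. Different queries may use different distributions, because they share the second factor. The result is an approximate factorization of the workload.

\paragraph{Step 3: Conditioning on the transcript}
With many rounds the likelihood ratio does depend on the database. We show that, given the transcript, its logarithm is close to an inner product of a vector for the database and a vector for the cell, with polynomially bounded norms. Functions of this form cannot correlate with many nearly orthogonal queries.

\begin{example}
Take all rectangles in an $s\times s$ grid, $\epsilon=1$, and $N=\lceil\ln^2s\rceil$ records. Every data-independent mechanism has error $\Omega(N)$, within a constant of the mechanism that always answers zero. Partitioning each axis first gives error $O(\sqrt N)$. These databases are easy by the measure of \cite{dawa}: a single bucket already has partition cost $O(N)$.
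\end{example}

Sec.~\ref{sec:background} fixes definitions. Sec.~\ref{sec:oblivious} proves the characterization, Sec.~\ref{sec:range} applies it to range queries, and Sec.~\ref{sec:adaptive} treats adaptive measurement. Earlier work is discussed in Sec.~\ref{sec:related} and open questions in Sec.~\ref{sec:conclusion}.

\section{Background}\label{sec:background}

\subsection{Databases and Queries}

A database is a vector $x\in\mathbb Z_{\ge0}^n$ of counts. We write $\X_N$ for the databases with at most $N\ge1$ records, $\uv_i$ for the database with one record in cell $i$, and $\uv_0$ for the empty database. A workload is a real $m\times n$ matrix $W$ with rows $w_1,\dots,w_m$. The \emph{error} of a mechanism $\mathcal M$ on $\X_N$ is
\[
\max_{x\in\X_N}\ \max_{j}\ \big(\E\,(\mathcal M(x)_j-w_j\cdot x)^2\big)^{1/2}.
\]
The mechanism may depend on $W$ and $N$.

For a matrix $V$, let $\|V\|_{\max}$ and $\|V\|_1$ be the maximum and the sum of the absolute values of its entries, and let $\|V\|_\op$ be its spectral norm. The norm $\gamma_2(A)$ is the least value of $\max_j\|\ell_j\|\cdot\max_i\|r_i\|$ over vectors in a Hilbert space with $A_{ji}=\ip{\ell_j}{r_i}$. Stacking these vectors into matrices and applying Cauchy--Schwarz gives, for $m\times n$ matrices,
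\begin{equation}\label{eq:dual}
\ip VA\le\sqrt{mn}\,\|V\|_\op\,\gamma_2(A).
\end{equation}

\subsection{Private Mechanisms}

Databases are neighbors if they differ by some $\uv_i$. A mechanism is \emph{$(\epsilon,\delta)$-private} if its output laws $P,P'$ on any two neighbors satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$. Pure privacy is the case $\delta=0$. It is \emph{$\rho$-zCDP} (zero-concentrated private) if their R\'enyi divergence of each order $q>1$ is at most $q\rho$ \cite{zcdp}.

\begin{definition}[Data-independent mechanism]\label{def:obl}
A data-independent mechanism draws a matrix $R$ and a vector $Z$ from any joint distribution that does not depend on $x$. It forms the \emph{measurement} $(R,\,Rx+Z)$ and outputs an arbitrary, possibly randomized, function of it. We call it private when the measurement is private.
\end{definition}

This covers hierarchical strategies, the matrix mechanism \cite{matrix}, $K$-norm noise \cite{ht} and the projection mechanism \cite{ntz}, followed by any form of inference. It excludes procedures such as reporting a noisy minimum, which are private only because the noisy values stay hidden.

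\begin{definition}[Gaussian matrix mechanism]
Write $A=LR$, where the columns of $R$ have norm at most $1$ and the rows of $L$ have norm at most $\gamma_2(A)$. Output $L(Rx+\sigma G)+c$, where $G$ is a standard Gaussian vector and $c$ is a fixed vector.
\end{definition}

We allow $A\ne W$, so this mechanism may be biased. Each answer has standard deviation at most $\sigma\gamma_2(A)$. The measurement is $\rho$-zCDP for $\sigma=1/\sqrt{2\rho}$ \cite{zcdp}, and $(\epsilon,\delta)$-private for $\epsilon\le1$ and $\sigma=\sqrt{2\ln(1.25/\delta)}/\epsilon$ \cite{dr}.

\section{Data-Independent Noise}\label{sec:oblivious}

This section proves that the Gaussian matrix mechanism is nearly the best mechanism allowed by Definition~\ref{def:obl}.

\begin{theorem}\label{thm:main}
Fix any workload $W$ and any $N\ge1$.
\begin{enumerate}
\item[(a)] Let $0<\epsilon\le1$ and $0\le\delta\le1/(4N^2)$. Every $(\epsilon,\delta)$-private data-independent mechanism has error at least $\Gamma_\epsilon(W,N)/7$ on $\X_N$. If $\delta>0$, some $(\epsilon,\delta)$-private Gaussian matrix mechanism has error at most $\sqrt{2\ln(1.25/\delta)}\;\Gamma_\epsilon(W,N)$.
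\item[(b)] If a $\rho$-zCDP data-independent mechanism has error $\alpha$ on $\X_N$, then some $\rho$-zCDP Gaussian matrix mechanism has error at most
\[
\alpha\sqrt{1+\frac{e^{2\rho}-1}{2\rho}}.
\]
For $\rho\le1/2$ this is at most $\sqrt e\,\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Averaging the bias}

The bias of a nonlinear estimator can change sharply between neighbors. We use only that it is bounded. The bound in the next lemma does not depend on $n$, which is why the theorem applies to databases far smaller than the domain.

\begin{lemma}\label{lem:avg}
For every $b:\X_N\to[-\alpha,\alpha]$ there is a distribution $\pi$ on $\X_{N-1}$ such that the numbers
\[
d_i=\E_{x\sim\pi}\,b(x+\uv_i),\qquad i=0,1,\dots,n,
\]
all lie in an interval of length $2\alpha/N$.
\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which the minimizer picks $x\in\X_{N-1}$, the maximizer picks $(i,i')\in\{0,\dots,n\}^2$, and the payoff is $b(x+\uv_i)-b(x+\uv_{i'})$. By the minimax theorem, it suffices to answer each mixed strategy of the maximizer with expected payoff at most $2\alpha/N$.

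Let $\mu$ and $\mu'$ be the marginal laws of $i$ and $i'$. For $0\le h\le N$, let $\phi_h$ be the expectation of $b$ on a sum of $N$ independent vectors $\uv_I$, where $h$ of the indices have law $\mu$ and the rest have law $\mu'$. The minimizer draws $h$ uniformly from $\{0,\dots,N-1\}$ and builds $x$ from $h$ indices of law $\mu$ and $N-1-h$ of law $\mu'$. The expected payoff is
\[
\frac1N\sum_{h=0}^{N-1}(\phi_{h+1}-\phi_h)=\frac{\phi_N-\phi_0}{N}\le\frac{2\alpha}N.\qedhere
\]
\end{proof}

\subsection{Extracting a factorization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound in (a), take the minimizer $A$ in \eqref{eq:gamma} and $c=0$. The bias is at most $N\|W-A\|_{\max}$ and the standard deviation is at most $\sigma\gamma_2(A)$.

Now take a data-independent mechanism with finite error $\alpha$. Replacing the output by its conditional expectation given the measurement does not increase the error. So we may assume that the post-processing is deterministic.

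Let $P$ be the law of $\omega=(R,Z)$, and put $T_x(R,z)=(R,Rx+z)$. The measurement on $x$ is $T_x\omega$, and $T_{x+x'}=T_xT_{x'}$. Let $P_i$ be the law of $T_{\uv_i}\omega$. Then $P$ and $P_i$ are the laws of the measurement on the neighbors $\uv_0$ and $\uv_i$.

Fix a row $w$ of $W$, with entries $w(i)$, and let $g$ be the post-processing map for this query. For $x\in\X_N$ define
\[
f_x(\omega)=g(T_x\omega)-w\cdot x,\qquad b(x)=\int f_x\,dP.
\]
Then $\|f_x\|\le\alpha$ in $L^2(P)$, and $|b(x)|\le\alpha$. For $x\in\X_{N-1}$ we have $f_{x+\uv_i}(\omega)=f_x(T_{\uv_i}\omega)-w(i)$. Therefore
\begin{equation}\label{eq:shift}
b(x+\uv_i)=\int f_x\,dP_i-w(i),\qquad \int(f_x-w(i))^2\,dP_i\le\alpha^2.
\end{equation}
Apply Lemma~\ref{lem:avg} to $b$ and set $\ell_w=\E_{x\sim\pi}f_x$, so that $\|\ell_w\|\le\alpha$.

\emph{Part (b).} The R\'enyi bound of order $2$ shows that $\xi_i=dP_i/dP-1$ exists and has $\|\xi_i\|^2\le e^{2\rho}-1$. The function $\xi_i$ depends on neither $x$ nor $w$. By \eqref{eq:shift},
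\[
w(i)=\ip{f_x}{\xi_i}-\big(b(x+\uv_i)-b(x)\big).
\]
Averaging over $\pi$ gives $w(i)=\ip{\ell_w}{\xi_i}+(d_0-d_i)$. Let $A$ be the matrix with entries $\ip{\ell_w}{\xi_i}$. Then $\gamma_2(A)\le\alpha\sqrt{e^{2\rho}-1}$.

The numbers $d_0-d_i$, $0\le i\le n$, are within $\alpha/N$ of a common value $t_w$. Every $x\in\X_N$ is a sum of exactly $N$ vectors among $\uv_0,\dots,\uv_n$. So the entry of $(W-A)x$ for query $w$ is within $\alpha$ of $Nt_w$. The Gaussian matrix mechanism for $A$ with offsets $c_w=Nt_w$ thus has bias at most $\alpha$ and variance at most $\alpha^2(e^{2\rho}-1)/(2\rho)$. The last ratio is increasing in $\rho$ and equals $e-1$ at $\rho=1/2$.

\emph{Part (a).} Let $h_i$ be the density of the part of $P_i$ that is absolutely continuous with respect to $P$. Let $1+\xi_i$ be $h_i$ clipped to $[e^{-\epsilon},e^\epsilon]$, so $|\xi_i|\le(e-1)\epsilon$. Then
\[
P_i=(1+\xi_i)P+r_i^+-r_i^-,
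\]
where $r_i^+$ is $(h_i-e^\epsilon)^+P$ plus the singular part of $P_i$, and $r_i^-=(e^{-\epsilon}-h_i)^+P$. We have $r_i^+\le P_i$ and $r_i^-\le P$. By privacy, both measures have mass at most $\delta$. Let $\delta_i$ be the mass of $r_i^+$. Cauchy--Schwarz and \eqref{eq:shift} give
\[
\Big|\int f_x\,dr_i^+-\delta_iw(i)\Big|\le\alpha\sqrt\delta,\qquad\Big|\int f_x\,dr_i^-\Big|\le\alpha\sqrt\delta.
\]
Substituting in \eqref{eq:shift} and averaging over $\pi$, we obtain
\[
\big|(1-\delta_i)w(i)-\ip{\ell_w}{\xi_i}\big|\le|d_i-d_0|+2\alpha\sqrt\delta\le\frac{3\alpha}N.
\]
Let $A$ have entries $\ip{\ell_w}{\xi_i/(1-\delta_i)}$. Since $\delta_i\le1/4$, we get $N\|W-A\|_{\max}\le4\alpha$ and $\gamma_2(A)\le\frac43(e-1)\epsilon\alpha\le3\epsilon\alpha$. Hence $\Gamma_\epsilon(W,N)\le7\alpha$.
\end{proof}

\noindent\emph{Remark.} The lower bound also holds on $x^*+\X_N$ for any fixed database $x^*$, because post-processing can add $Rx^*$ to the measurement. Knowing all but $N$ of the records does not help.

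\section{Range Queries}\label{sec:range}

We now bound $\Gamma_\epsilon$ for two range workloads, and then compare with a mechanism that partitions first.

\subsection{Lower bounds}

\begin{theorem}\label{thm:range}
Let $0<\epsilon\le1$, $0\le\delta\le1/(4N^2)$ and $s\ge4$. Every $(\epsilon,\delta)$-private data-independent mechanism has error on $\X_N$
\begin{enumerate}
\item[(a)] at least $\frac17\min\{(\ln s/\pi)^d/\epsilon,\ N/2^d\}$ for the axis-parallel boxes in $[s]^d$;
\item[(b)] $\Omega(\min\{s^{1/8}/\epsilon,\ N\})$ for the halfplanes in $[s]^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Deleting rows or columns cannot increase $\Gamma_\epsilon$. For any nonzero $m\times n$ matrix $V$, splitting $\ip VW=\ip VA+\ip V{W-A}$ and using \eqref{eq:dual} gives
\begin{equation}\label{eq:cert}
\Gamma_\epsilon(W,N)\ge\min\Big\{\frac{\ip VW}{\epsilon\sqrt{mn}\,\|V\|_\op},\ \frac{N\ip VW}{\|V\|_1}\Big\}.
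\end{equation}
By Theorem~\ref{thm:main}, it remains to choose $V$.

(a) For $d=1$, keep the prefixes $[1,t]$ and take the Hilbert-type matrix $V_{ti}=1/(t-i+\frac12)$; compare \cite{forster}. It is a submatrix of a convolution operator whose symbol $\sum_{k\in\mathbb Z}e^{\mathrm ik\theta}/(k+\frac12)$ has modulus $\pi$ almost everywhere. So $\|V\|_\op\le\pi$. Also
\[
\ip VW=\sum_{t=1}^s\sum_{k=0}^{t-1}\frac1{k+1/2}\ge\sum_{t=1}^s(1+\ln t)\ge s\ln s.
\]
For $0\le k<s$, the entry $1/(k+\frac12)$ occurs $s-k$ times and its negative occurs $s-k-1$ times. Hence $\|V\|_1\le2\ip VW$. For general $d$, take $d$-th tensor powers of $V$ and $W$. Each of $m$, $n$, $\ip VW$, $\|V\|_\op$ and $\|V\|_1$ is raised to the power $d$, and \eqref{eq:cert} gives the claim.

(b) Let $k=\lfloor(s/4)^{1/4}\rfloor$. Keep the $n=4k^5$ cells $(u,y)\in[k]\times[4k^4]$ and the $m=k^7$ halfplanes
\[
y\le au+b+k^2,\qquad a\in[k^3],\ b\in[k^4].
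\]
Let $\varphi$ be the uniform distribution on $[k^2]$, and let $\psi(y)=\varphi(y)-\varphi(y-k^2)$. Define
\[
V_{(a,b),(u,y)}=\psi(y-au-b)/k.
\]
Each row has mass $1$ inside its halfplane and mass $-1$ outside it, all within the retained cells. So $\ip VW=m$ and $\|V\|_1=2m$.

To bound the spectral norm, take a vector $\xi$ indexed by the cells. Let $\xi_u=\xi(u,\cdot)$, extended by zero to $\mathbb Z$, and let $g_u(z)=\sum_y\psi(y-z)\xi_u(y)$. Young's inequality gives $\|g_u\|\le2\|\xi_u\|$. Extending the sum over $b$ to all integers,
\[
\|V\xi\|^2\le\frac1{k^2}\sum_{a}\sum_{b\in\mathbb Z}\Big(\sum_ug_u(au+b)\Big)^2
=k\sum_{u,u'}\big\langle g_u,\ \E_a\,g_{u'}(\cdot+a(u'-u))\big\rangle,
\]
where $a$ is uniform in $[k^3]$.

Suppose $h=u'-u\ne0$, and let $\nu$ be the law of $ah$. Write $k^2=q|h|+r$ with $q\le k^2$ and $0\le r<k$. A shift by $q|h|$ changes $\nu$ by at most $2q/k^3$ in $\ell_1$. A shift by $r$ changes $\varphi$ by at most $2r/k^2$. So $\|\psi*\nu\|_1\le4/k$, and by Young's inequality the term for $(u,u')$ is at most $(8/k)\|\xi_u\|\|\xi_{u'}\|$. Altogether
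\[
\|V\xi\|^2\le k\Big(4\|\xi\|^2+\frac8k\big(\textstyle\sum_u\|\xi_u\|\big)^2\Big)\le12k\|\xi\|^2.
\]
Thus $\sqrt{mn}\,\|V\|_\op\le7k^{13/2}$, and \eqref{eq:cert} gives $\Gamma_\epsilon\ge\min\{\sqrt k/(7\epsilon),N/2\}$.
\end{proof}

For any $m$ counting queries, the purely private mechanism of Blum, Ligett and Roth \cite{blr} has error at most $N/100$ once $N\ge C\log m\log n/\epsilon$. The same holds with any other constant in place of $100$. For halfplanes this is $O(\log^2s/\epsilon)$ records. By part (b), a data-independent mechanism needs $\Omega(s^{1/8}/\epsilon)$ records to make its error a sufficiently small constant fraction of $N$.

\subsection{What partitioning achieves}

A bound of the following form is due to Dwork, Naor, Reingold and Rothblum \cite{dnrr}. We include a short proof, which shows that the partitioning step of DAWA achieves it after a change of bucket cost.

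\begin{proposition}\label{prop:part}
For fixed $d$ and $0<\epsilon\le1$, some $(\epsilon,0)$-private mechanism answers all boxes in $[s]^d$ with error $O\big((\log s+\log^{3d/2}2N)/\epsilon\big)$ on $\X_N$.
\end{proposition}

\begin{proof}
Let $\theta=(16d/\epsilon)\ln(ds^2N^2)$. For an interval $I$ on one axis, let $x(I)$ count the records whose coordinate on that axis lies in $I$. Give $I$ the cost $\theta$ if it is a single cell, and $\theta+(x(I)-4\theta)^+$ otherwise. Add independent Laplace noise of scale $4d/\epsilon$ to each cost. On each axis, choose the partition of least noisy cost.

On the resulting grid of buckets, measure all products of dyadic intervals by the Laplace mechanism with budget $\epsilon/2$. Answer a box by estimating the largest box of whole buckets inside it, and clip the answer to $[0,N]$.

\emph{Privacy.} We use the argument of \cite{dawa}. Suppose a partition is chosen, and pass to a neighboring database. Every partition has exactly one bucket containing the changed cell. Only that bucket changes cost, by at most $1$. Lowering the noise on this bucket of the chosen partition by $2$ therefore keeps the partition optimal. The shift changes the noise density by a factor of at most $e^{\epsilon/(2d)}$. The $d$ partitions and the second stage together use budget $\epsilon$.

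\emph{Accuracy.} With probability at least $1-1/N^2$, all cost noises are at most $\theta/4$ in absolute value. The remaining event adds at most $1$ to the mean squared error, so assume this bound.

Suppose a chosen bucket $I$ has more than one cell and $x(I)>8\theta$. Its cost is $x(I)-3\theta$. Split it into the first cell at which the running count reaches $4\theta$, the cells before it, and the cells after it. The nonempty parts cost at most $3\theta+x(I)-8\theta$. This saves $2\theta$, while the noises involved total at most $\theta$, a contradiction. A box cuts at most $2d$ buckets, none a single cell, so rounding it omits at most $16d\theta$ records.

Isolating the occupied cells of an axis gives at most $2N+1$ buckets, each of noisy cost at most $5\theta/4$. Every bucket has noisy cost at least $3\theta/4$. Hence each chosen partition has at most $5N$ buckets, and its dyadic tree has $h=O(\log2N)$ levels. Each answer sums at most $(2h)^d$ independent noises of scale at most $2h^d/\epsilon$. Its standard deviation is $O(h^{3d/2}/\epsilon)$.
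\end{proof}

For constant $\epsilon$ and $\ln^ds\le N\le\exp((\ln s)^{2/(3d)})$, partitioning has error $O(\log s)$, while every data-independent mechanism has error $\Omega(\log^ds)$. This is a separation for every $d\ge2$.

\section{Adaptive Measurement}\label{sec:adaptive}

A mechanism can also adapt to the data by choosing each linear measurement after seeing the earlier ones. This section studies that approach for Laplace and Gaussian noise.

\begin{definition}[Adaptive matrix mechanism]
An adaptive matrix mechanism runs for a fixed but arbitrary number of steps. At step $t$ it chooses $a_t\in\mathbb R^n$ from its own coins and the earlier answers, and receives $y_t=a_t\cdot x+Z_t$. The $Z_t$ are independent, and one of the following holds:
\begin{itemize}
\item they are Laplace of scale $1$, and $\sum_t|a_t(i)|\le1$ for every cell $i$ on every run;
\item they are standard Gaussian, and $\sum_ta_t(i)^2\le1$ for every cell $i$ on every run.
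\end{itemize}
The \emph{transcript} $\tau$ consists of the coins and the answers. The output is any function of $\tau$.
\end{definition}

The budget is charged cell by cell. The definition therefore includes sequential and parallel compositions of Laplace matrix mechanisms with total budget $\epsilon\le1$, and of Gaussian ones with total budget $\rho\le1/2$.

A \emph{statistical query algorithm} \cite{kearns} of tolerance $\zeta$ accesses a distribution $\mu$ on $[n]$ only by submitting vectors $\phi\in[-1,1]^n$. For each it receives an arbitrary number within $\zeta$ of $\phi\cdot\mu$. Let $P_\mu$ be the law of the transcript when the database consists of $N$ independent records from $\mu$.

\begin{theorem}\label{thm:sq}
For every adaptive matrix mechanism, every $N$ and every $0<\beta\le1/2$, there is a randomized statistical query algorithm whose output is within total variation distance $\beta$ of $P_\mu$ for every $\mu$. Its number of queries and its inverse tolerance are at most $(N/\beta)^{O(\log(N/\beta))}\log^3(2n)$. Its running time is not bounded.
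\end{theorem}

Statistical queries can be answered under local privacy with polynomial overhead \cite{klnrs}. Conversely, Laplace measurements on polynomially many records can answer them \cite{dfhprr}. So, for tasks on i.i.d.\ data, the two models need the same number of records up to a quasi-polynomial and factors polylogarithmic in $n$. For query answering we obtain the following bounds.

\begin{theorem}\label{thm:hard}
Every adaptive matrix mechanism has error at least $N/10$ on $\X_N$ in each of these cases.
\begin{enumerate}
\item[(a)] $W$ consists of the parity counting queries on $\{0,1\}^d$, $d$ is sufficiently large, and $N\le2^{c\sqrt d}$ for an absolute constant $c>0$.
\item[(b)] $W\in\{0,1\}^{n\times n}$ lies outside an exceptional set, which contains an $o(1)$ fraction of such matrices, and $N\le n^{1/11}$.
\end{enumerate}
\end{theorem}

At $\epsilon=1$, the mechanism of \cite{blr} needs only $O(d^2)$ and $O(\log^2n)$ records, respectively.

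The difficulty is that every round uses the same records, and the noise can be far smaller than the sampling fluctuation $\sqrt N$. We cannot replace the database by its expectation, and the records are no longer independent given the transcript.

\subsection{Factoring the privacy loss}

Let $p(\tau\mid x)$ be the density of the transcript on database $x$, and let
\[
u_i(x,\tau)=\ln\frac{p(\tau\mid x+\uv_i)}{p(\tau\mid x)}.
\]
The next lemma separates the roles of the database and the cell. It is proved in Appendix~\ref{app:factor}.

\begin{lemma}\label{lem:factor}
Let $0<\eta\le1/2$ and $B=CN/\eta^2$, for a suitable absolute constant $C\ge1$. For every adaptive matrix mechanism there are vectors $\psi_\tau(i)$ of norm at most $1$, not depending on $x$, and vectors $v(x,\tau)$ of norm at most $B$, not depending on $i$, with the following property. For every $x\in\X_N$ and every $i$, the quantity $\hat u_i=\ip{v(x,\tau)}{\psi_\tau(i)}$ satisfies
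\[
\E\,|e^{u_i}-e^{\hat u_i}|\le\eta,\qquad\E\,e^{2|\hat u_i|}\le41,
\]
where $\tau$ is the transcript on $x$.
\end{lemma}

Call a continuous function $F$ \emph{admissible} if $|F(t)-e^t|\le(\eta/41)\,e^{2|t|}$ for all real $t$. For distributions $\mu,\nu$ on $[n]$, put
\[
D_\tau(\mu,\nu)=\max_{\|v\|\le B}\Big|\sum_i(\mu_i-\nu_i)\,F\big(\ip v{\psi_\tau(i)}\big)\Big|.
\]

\begin{lemma}\label{lem:hybrid}
If $F$ is admissible, then $\TV(P_\mu,P_\nu)\le\Pr_{\tau\sim P_\nu}[D_\tau(\mu,\nu)>\eta]+5N\eta$.
\end{lemma}

\begin{proof}
Let $G=\{\tau:D_\tau(\mu,\nu)\le\eta\}$. Writing $p_\mu,p_\nu$ for the densities,
\[
\TV(P_\mu,P_\nu)=\int(p_\nu-p_\mu)^+\le P_\nu(G^c)+\int_G|p_\mu-p_\nu|.
\]
Change the law of the records from $\nu$ to $\mu$ one at a time. At one such step, let $x$ be the random database formed by the other $N-1$ records. The density changes by
\[
\E_x\Big[p(\tau\mid x)\sum_i(\mu_i-\nu_i)\,e^{u_i(x,\tau)}\Big].
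\]
We bound the integral of its absolute value over $G$. By Lemma~\ref{lem:factor}, $\E|e^{u_i}-F(\hat u_i)|\le2\eta$ for each $x$ and $i$. Replacing $e^{u_i}$ by $F(\hat u_i)$ thus costs at most $2\eta\|\mu-\nu\|_1\le4\eta$. After the replacement, the inner sum is at most $\eta$ in absolute value on $G$, whatever $x$ is. Each of the $N$ steps contributes at most $5\eta$.
\end{proof}

The probability on the right is taken under $\nu$ alone. We never need to know which measurements the mechanism would choose under $\mu$.

\subsection{Simulation by statistical queries}

For a positive semidefinite matrix $K$, write $\|z\|_K^2=z^{\mathsf T}Kz$.

\begin{proposition}\label{prop:kernel}
Fix an adaptive matrix mechanism and $0<\beta\le1/2$. For every $\nu$ there is a positive semidefinite $K_\nu$, with diagonal entries at most $1$, such that for all $\mu$
\[
\TV(P_\mu,P_\nu)\le\beta/2+H\,\|\mu-\nu\|_{K_\nu},\qquad H=(N/\beta)^{O(\log(N/\beta))}.
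\]
\end{proposition}

\begin{proof}
Let $\eta=\beta/(10N)$, $q=\lceil\log_2(41/\eta)\rceil$ and $F(t)=\sum_{r<q}t^r/r!$. This is admissible, since $\sum_{r\ge q}|t|^r/r!\le2^{-q}e^{2|t|}$. Define
\[
\Phi_\tau(i)=e^{-1/2}\bigoplus_{r<q}\frac{\psi_\tau(i)^{\otimes r}}{\sqrt{r!}},\qquad
\tilde v=e^{1/2}\bigoplus_{r<q}\frac{v^{\otimes r}}{\sqrt{r!}}.
\]
Then $F(\ip v{\psi_\tau(i)})=\ip{\tilde v}{\Phi_\tau(i)}$, with $\|\Phi_\tau(i)\|\le1$ and $\|\tilde v\|\le eB^q$. Hence
\[
D_\tau(\mu,\nu)\le eB^q\,\Big\|\sum_i(\mu_i-\nu_i)\Phi_\tau(i)\Big\|.
\]
Set $K_\nu(i,i')=\E_{\tau\sim P_\nu}\ip{\Phi_\tau(i)}{\Phi_\tau(i')}$. By Cauchy--Schwarz, the mean of $D_\tau$ under $P_\nu$ is at most $eB^q\|\mu-\nu\|_{K_\nu}$. Markov's inequality and Lemma~\ref{lem:hybrid} give the claim with $H=eB^q/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
We search for a suitable $\nu$ by multiplicative weights, as in \cite{ghru,feldman}. Put
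\[
\kappa=\frac\beta{4H},\qquad L=\sqrt{2\ln(20n)},\qquad\zeta=\frac\kappa{8L},\qquad U=1+\frac{2\ln n}{\zeta^2}.
\]
Start with $\nu$ uniform. In each phase, make up to $\lceil\log_2(4U/\beta)\rceil$ trials. A trial draws $g\sim\mathcal N(0,K_\nu)$, clips the coordinates of $g/L$ to $[-1,1]$ to obtain $\phi$, and asks $\phi$ with tolerance $\zeta$. It \emph{succeeds} if the answer differs from $\phi\cdot\nu$ by more than $2\zeta$.

On a success, negate $\phi$ if the answer was below $\phi\cdot\nu$, so that $\phi\cdot(\mu-\nu)>\zeta$. Replace $\nu$ by the distribution proportional to $\nu_ie^{\zeta\phi_i}$, and start a new phase. If no trial of a phase succeeds, draw $N$ records from $\nu$, run the mechanism on them, and output the transcript.

By Hoeffding's lemma, each update decreases $\mathrm{KL}(\mu\|\nu)$ by at least $\zeta\,\phi\cdot(\mu-\nu)-\zeta^2/2>\zeta^2/2$. The divergence starts at no more than $\ln n$, so there are at most $U$ phases. This gives the stated complexity.

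Suppose $\|\mu-\nu\|_{K_\nu}>\kappa$. Then $|g\cdot(\mu-\nu)|\ge\kappa/2$ with probability at least $0.6$. Also $\|g\|_\infty\le L$ with probability at least $0.9$. When both hold, $|\phi\cdot(\mu-\nu)|\ge4\zeta$ and the trial succeeds. So each trial succeeds with probability at least $1/2$, and the probability of ever stopping at such a $\nu$ is at most $\beta/4$. At any other $\nu$, Proposition~\ref{prop:kernel} gives $\TV(P_\mu,P_\nu)\le3\beta/4$.
\end{proof}

\subsection{Hard workloads}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\nu$ be uniform on $[n]$, and let $\mu^j$ be uniform on the cells counted by $w_j$. It suffices to find $j$ with
\begin{equation}\label{eq:goal}
w_j\cdot\nu\le0.6\qquad\text{and}\qquad\TV(P_{\mu^j},P_\nu)\le0.2.
\end{equation}
Indeed, clipping the answer to $[0,N]$ does not increase its error. The means of the clipped answer under $\mu^j$ and $\nu$ then differ by at most $0.2N$. The means of the true answer differ by at least $0.4N$. So the bias is at least $N/10$ on some database.

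(a) Here $n=2^d$ and $w_j=(1+\chi_j)/2$, where $\chi_j$ is a nontrivial character. Thus $w_j\cdot\nu=1/2$ and $\mu^j-\nu=\chi_j/n$. Apply Proposition~\ref{prop:kernel} with $\beta=0.2$. By orthogonality,
\[
\sum_j\|\chi_j/n\|_{K_\nu}^2\le\mathrm{tr}(K_\nu)/n\le1.
\]
So some $j$ has $\TV(P_{\mu^j},P_\nu)\le0.1+H/\sqrt{n-1}$. This is at most $0.2$ for small $c$ and large $d$.

(b) Here we avoid the polynomial expansion by using the Rademacher bound for the $\gamma_2$ ball \cite{ss}. Let $N_0=\lfloor n^{1/11}\rfloor$ and
\[
\eta=\frac1{50N_0},\qquad B=\frac{CN_0}{\eta^2},\qquad\Lambda=\frac{41}\eta,\qquad F(t)=\min\{e^t,\Lambda\}.
\]
These parameters serve for all $N\le N_0$. The function $F$ is admissible, since $(e^t-\Lambda)^+\le e^{2t}/\Lambda$. The function $F_0=F-1$ is $\Lambda$-Lipschitz, bounded by $\Lambda$ in absolute value, and zero at $0$.

Let $W$ be uniformly random, and let $S_{ji}=2W_{ji}-1$. Define
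\[
Q(S)=\max_{\gamma_2(M)\le B}\ \sum_{j,i}S_{ji}F_0(M_{ji}).
\]
The contraction inequality \cite[Lemma~26.9]{ssbd} says that applying a $\Lambda$-Lipschitz map to every coordinate multiplies an expected Rademacher supremum by at most $\Lambda$. Also $\E\|S\|_\op=O(\sqrt n)$ \cite[Sec.~4.4]{vershynin}. With \eqref{eq:dual}, these give $\E\,Q(S)=O(\Lambda Bn^{3/2})$.

Let $r_j$ be the mean of row $j$ of $S$. Since $Q\ge0$, the inequalities of Markov and Hoeffding show that, with probability $1-o(1)$,
\[
Q(S)+Q(-S)\le\Lambda Bn^{3/2}\ln n,\qquad\max_j|r_j|\le2\sqrt{(\ln n)/n}\le0.2.
\]
Fix such an $S$. The event does not depend on the mechanism or on $N$. It gives the first condition in \eqref{eq:goal} for every $j$.

We have $\mu^j_i-\nu_i=(S_{ji}-r_j)/(n(1+r_j))$. These numbers sum to zero over $i$, so $F$ can be replaced by $F_0$ in $D_\tau$. Fix any transcript $\tau$, let $v_j$ attain $D_\tau(\mu^j,\nu)$, and put $M_{ji}=\ip{v_j}{\psi_\tau(i)}$. Then $\gamma_2(M)\le B$, and this remains true when any rows are set to zero. Treating the rows with positive and negative sums separately,
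\[
\sum_j\Big|\sum_iS_{ji}F_0(M_{ji})\Big|\le Q(S)+Q(-S).
\]
Consequently, for every $\tau$,
\[
\frac1n\sum_jD_\tau(\mu^j,\nu)\le\frac54\Big(\frac{Q(S)+Q(-S)}{n^2}+\Lambda\max_j|r_j|\Big)=O\Big(\frac{N_0^4\ln n}{\sqrt n}\Big).
\]
Average over $\tau\sim P_\nu$, and apply Markov's inequality and Lemma~\ref{lem:hybrid}. Some $j$ has
\[
\TV(P_{\mu^j},P_\nu)\le O(N_0^5\ln n/\sqrt n)+0.1,
\]
which is at most $0.2$ for large $n$.
\end{proof}

\section{Related work}\label{sec:related}

The closest work to Theorem~\ref{thm:main} is by Edmonds, Nikolov and Ullman \cite{enu}. They use approximate factorizations as mechanisms, which is the upper bound in part (a), and show that the approximate $\gamma_2$ norm governs non-interactive local privacy. In the central model they prove factorization optimal for sufficiently large databases. They also prove it optimal, for average squared error, among mechanisms whose \emph{output} is the true answer plus independent noise. Our lower bound allows any post-processing and holds at every database size.

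Nikolov and Tang \cite{nt} prove Gaussian noise nearly optimal among unbiased mechanisms. Our use of likelihood ratios is of the same Hammersley--Chapman--Robbins type, and Lemma~\ref{lem:avg} is what handles the bias. Donoho \cite{donoho} shows that affine estimators of a linear functional are nearly minimax over a convex set when the noise is Gaussian. In Theorem~\ref{thm:main} the noise is arbitrary and the databases are integral. Bhaskara et al.\ \cite{bdkt} show that data-independent noise loses nothing under pure privacy when the database size is unbounded. The guarantees for the projection mechanism \cite{ntz,nik15} concern average error. Theorem~\ref{thm:range}(b) shows that no choice of noise or projection extends them to the worst query.

Cheu and Ullman \cite{cu} prove exponential separations from the central model for pan-private and robust shuffle protocols, on selection and parity learning. A single Gaussian measurement fits their setting, because its noise can be split into two private halves. So a separation for that case, on those problems, follows from their work. They also change one record at a time, as we do in Lemma~\ref{lem:hybrid}. Their protocols read each record once, whereas an adaptive matrix mechanism reads every record in every round.

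The equivalence of local privacy and statistical queries is due to Kasiviswanathan et al.\ \cite{klnrs}. Gupta et al.\ \cite{ghru} characterize query release in the statistical query model. Results on adaptive data analysis \cite{dfhprr} show that noisy sums give valid answers to statistical queries. Theorem~\ref{thm:sq} goes in the other direction, for noise below the sampling error. Asi et al.\ \cite{asi} have recently studied private selection through restricted interfaces, including a sparse vector interface.

The matrix facts in Sec.~\ref{sec:range} have known counterparts. Forster et al.\ \cite{forster} determine the margin of threshold functions. Polynomially small discrepancy for low-dimensional halfspaces is shown in \cite{hhl,achs}. We give direct certificates to keep the paper self-contained; what is new there is the consequence for privacy.

\section{Conclusion \& Future Work}\label{sec:conclusion}

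For the error of the worst query, data-independent noise is essentially the Gaussian matrix mechanism: under zCDP with $\rho\le1/2$, no other noise and no form of inference gains more than a factor $\sqrt e$. Private partitioning escapes this limit already for rectangles. For typical counting workloads, even unlimited rounds of Laplace or Gaussian measurement fall exponentially short of unrestricted mechanisms.

Several questions remain. Our lower bounds hold under pure privacy, but the matching upper bound does not, and we obtain no separation for one-dimensional ranges under pure privacy. The experiments of \cite{dawa} report error averaged over the workload on particular databases, and we do not know how much data-dependence can gain in that sense. Finally, it is open whether Theorem~\ref{thm:sq} holds with polynomial overhead, or for adaptive measurements with arbitrary noise laws.

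\appendix
\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

The vectors $a_t$ are functions of the transcript. Put $m_t=a_t\cdot x$ and $z_t=y_t-m_t$. Given the coins, $p(\tau\mid x)$ is the product of the noise densities at the points $z_t$. When the mechanism runs on $x$, the variable $z_t$ is independent of the past, which determines $a_t$ and $m_t$.

\subsection{Gaussian noise}

Let $A$ be the matrix with rows $a_t$. Its columns have norm at most $1$, so $\|Ax\|\le N$. We have
\[
u_i=\sum_t\Big(z_ta_t(i)-\frac{a_t(i)^2}2\Big)=c_i-\ip{Ax}{A\uv_i},
\qquad c_i=\sum_t\Big(y_ta_t(i)-\frac{a_t(i)^2}2\Big).
\]
The number $c_i$ depends only on the transcript. Conditioning step by step shows that $\exp\sum_t(\pm2z_ta_t(i)-2a_t(i)^2)$ has mean $1$. Hence $\E\exp(\pm2\sum_tz_ta_t(i))\le e^2$, and $\E\,e^{2|u_i|}\le2e^3<41$.

Let $J=\ln(41/\eta)$, and let $\bar c_i$ be $c_i$ clipped to $[-N-J,\,N+J]$. Set
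\[
\psi_\tau(i)=\frac1{\sqrt2}\Big(\frac{\bar c_i}{N+J},\ A\uv_i\Big),\qquad v(x,\tau)=\sqrt2\,(N+J,\ -Ax).
\]
Then $\|\psi_\tau(i)\|\le1$, $\|v\|\le2(N+J)\le B$, and $\hat u_i=\bar c_i-\ip{Ax}{A\uv_i}$. If clipping occurs, then $J\le|\hat u_i|\le|u_i|$. Otherwise $\hat u_i=u_i$. So $\E\,e^{2|\hat u_i|}\le41$, and
\[
\E\,|e^{u_i}-e^{\hat u_i}|\le\E\big[e^{|u_i|}\,\mathbf 1\{|u_i|\ge J\}\big]\le41e^{-J}=\eta.
\]

\subsection{Laplace noise}

Let $\lambda(a,z)=|z|-|z-a|$. Then $u_i=\sum_t\lambda(a_t(i),z_t)$ and $|\lambda(a,z)|\le|a|$, so $|u_i|\le1$. Also $\sum_t|m_t|\le N$. Put $\gamma=\eta/15$.

\paragraph{Small relative changes do not matter}
For $a\ne0$ we have $\lambda(a,z)=|a|\,(2h(z/a)-1)$, where $h$ clips to $[0,1]$. For $\theta>0$ and real $r$, we have $|h(\theta r)-h(r)|\le|\theta-1|$. Therefore
\begin{equation}\label{eq:rel}
|\lambda(a,\theta z)-\lambda(a,z)|\le2\gamma|a|\qquad\text{whenever }|\theta-1|\le\gamma.
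\end{equation}

\paragraph{Few answers differ much from their noise}
Call step $t$ \emph{active} if $|m_t|>\gamma|z_t|$. The Laplace density is at most $1/2$, so given the past this has probability at most $|m_t|/\gamma$. The expected number of active steps is at most $N/\gamma$. With probability at least $1-\gamma$ there are at most $N/\gamma^2$ of them.

Similarly, given the past, the event $\min\{|z_t|,|y_t|\}<\gamma|m_t|/N$ has probability at most $2\gamma|m_t|/N$. With probability at least $1-2\gamma$ it occurs at no step. In that case $|z_t/y_t|$ and $|y_t/z_t|$ are at most $1+N/\gamma$ for all $t$. (Almost surely no $y_t$ or $z_t$ is zero.)

Call $(x,\tau)$ \emph{good} if both conclusions hold. This has probability at least $1-3\gamma$.

\paragraph{The factorization}
Let
\[
\mathcal G=\big\{\pm(1+\gamma)^r:\ r\in\mathbb Z,\ |r|\le\lceil\log_{1+\gamma}(1+N/\gamma)\rceil\big\},
\]
so $|\mathcal G|=O(N/\gamma^2)$. Let $\Psi_\tau(i)$ be the vector with first coordinate $\sum_t\lambda(a_t(i),y_t)$, and with a coordinate
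\[
\lambda(a_t(i),gy_t)-\lambda(a_t(i),y_t)
\]
for each step $t$ and each $g\in\mathcal G$. It depends only on $\tau$ and $i$. Its squared norm is at most $1+4|\mathcal G|\sum_ta_t(i)^2\le1+4|\mathcal G|$.

Suppose $(x,\tau)$ is good. For each active $t$, choose $g_t\in\mathcal G$ with $g_ty_t/z_t\in[1,1+\gamma]$. For the other steps put $g_t=1$; there $|y_t/z_t-1|\le\gamma$ already. Let $V(x,\tau)$ have a $1$ in the first coordinate and in coordinate $(t,g_t)$ for each active $t$, and zeros elsewhere. Then $\|V\|^2\le1+N/\gamma^2$ and
\[
\ip V{\Psi_\tau(i)}=\sum_t\lambda(a_t(i),g_ty_t).
\]
This sum lies in $[-1,1]$, and by \eqref{eq:rel} it is within $2\gamma$ of $u_i$. If $(x,\tau)$ is not good, let $V=0$.

Finally, set $\psi_\tau(i)=\Psi_\tau(i)/\sqrt{1+4|\mathcal G|}$ and $v=\sqrt{1+4|\mathcal G|}\;V$. Then $\|v\|=O(N/\gamma^2)$, which is at most $B$ for a suitable $C$. We always have $|\hat u_i|\le1$, so $\E\,e^{2|\hat u_i|}\le e^2<41$. Moreover
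\[
\E\,|e^{u_i}-e^{\hat u_i}|\le2\gamma e+3\gamma e\le\eta.
\]
This completes the proof. \qed

\end{document}
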